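# Learning curves for random asymmetric kinetic Ising models at every temperature: maximum likelihood, mean field and general convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of learning the couplings of a random asymmetric kinetic Ising model from one trajectory whose length is proportional to the number of spins. At every positive temperature, and for a class of smooth convex costs, we prove that the error equals that of a problem with independent Gaussian patterns. This gives the learning curve of maximum likelihood at finite trajectory length per spin, and the sharp threshold below which its error diverges. For the quadratic cost it proves the replica prediction of Bachschmid-Romano and Opper. Spin correlations enter both curves through one constant, which we obtain from a convergent product.

## 1. Introduction

The kinetic Ising model is a standard test case for reconstructing a network from its activity. It consists of $N$ spins, updated in parallel and independently given the previous state:
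$$
P\big(\sigma_i(t+1)\mid\sigma(t)\big)=\frac{e^{\beta\sigma_i(t+1)J_i\cdot\sigma(t)}}{2\cosh(\beta J_i\cdot\sigma(t))}.\tag{1}
$$
Here $J_i$ is row $i$ of a matrix with zero diagonal and independent $\mathcal N(0,1/N)$ entries elsewhere. We fix $0<\beta<\infty$ and any initial state independent of $J$. We observe $T$ steps, with $T/N\to\alpha$.

Mézard and Sakellariou [2] introduced an exact mean field (EMF) estimator of $J$. Bachschmid-Romano and Opper [1] predicted that its squared error per spin is
$$
\varepsilon_{EMF}=\frac{1-a^2}{a^2(\alpha-1)}\,C_{-1},\qquad a=\mathbb E[Z\tanh\beta Z]<\sqrt{2/\pi},\tag{2}
$$
where $Z$ is standard normal and $C_{-1}$ is the inverse moment of the spin correlation matrix. Their replica calculation assumes Gaussian fields and independence between times, although the delayed correlation matrix is not small. They evaluated maximum likelihood (ML) only as $\alpha\to\infty$, and obtained $C_{-1}$ by Padé resummation. The replica approach was continued in [3].

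Rigorous learning curves are known for independent Gaussian patterns [4–7]. Universality theorems extend them to other independent data [8], and to logistic regression under block dependence and certain mixing conditions [9]. Regression on time series covariates is studied in [10]. These theorems do not cover (1), where no mixing hypothesis is given and every label acts on all later patterns. The correlation spectrum of the linear dynamics is analysed in [11]. The linear equivalence of covariances in nonlinear networks is derived by physics methods in [12].

We prove a reduction of (1) to independent Gaussian patterns for general convex costs, with no restriction on $\beta$ (Theorem 1). From it we obtain (2), the ML curve at finite $\alpha$ and the ML threshold (Theorem 5). The formulae agree with the replica symmetric theory of [1], and none of that theory's assumptions is used.

The proof uses several known tools: martingale approximation [13], Lindeberg replacement as in [8, 9], leave-one-out expansions [14], Yang's master theorem [15], covariance identities for normal approximation [16], and the splitting of the sphere in [17]. The two main steps are specific to this problem. Iterates of the mean field map of [2] are almost affine in each spin, with an error that does not grow with $N$. Also, data are replaced from the end of the trajectory, so that no perturbation has to be followed forward in time.

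## 2. Estimators

We write $|\cdot|$ and $|\cdot|_p$ for the Euclidean and $\ell^p$ norms, and $[z]=|z|/\sqrt N$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the entrywise product is $\circ$, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Positive constants $K,c$ may change from line to line and never depend on $N$. "With high probability" (whp) means with probability tending to one.

The row $J_i$ is estimated by the minimiser $w$ of
$$
E_\lambda(w)=\frac1N\sum_{t=0}^{T-1}\mathcal E\big(\sigma_i(t+1)\,w\cdot\sigma(t)\big)+\frac\lambda2|w|^2 .\tag{3}
$$
Its error is $\varepsilon=|w-J_i|^2$, and $\varepsilon=\infty$ if there is no unique minimiser.

We call $\mathcal E$ *admissible* if it is nonnegative, convex and $C^4$, its derivatives of orders two to four are bounded, and $\mathcal E'(h)+\mathcal E'(-h)$ is bounded. Both
$$
\mathcal E_{EMF}(h)=\tfrac12(1-ah)^2,\qquad \mathcal E_{ML}(h)=\log(1+e^{-2\beta h})
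$$
are admissible. At $\lambda=0$ they give the EMF and ML estimators. The penalised ML estimator simulated in [1] has $\lambda=1$.

Put $\ell(h,y)=\mathcal E(yh)$, with primes denoting derivatives in $h$. For patterns $x_t$ and labels $y_t$, the *forces* are $g_t=-\ell'(w\cdot x_t,y_t)$, evaluated at the minimiser. If $\lambda>0$, comparison with $w=0$ and the inequality $\mathcal E'^2\le K\mathcal E$ give $|w|\le K$ and $|g|\le K\sqrt N$.

Let two data sets have pattern matrices $X,\bar X$ of norm at most $K\sqrt N$. Evaluating the gradient of the second cost at the first minimiser, and using strong convexity, gives
$$
\lambda|\bar w-w|\le \frac K{\sqrt N}\Big(|(\bar X-X)^\top w|+|\bar y-y|\Big)+\frac1N|(\bar X-X)g| .\tag{4}
$$

We realise (1) as $\sigma_i(t+1)=\operatorname{sign}(J_i\cdot\sigma(t)-\zeta_i(t+1))$, with independent logistic noise $\zeta$. A random gauge transformation preserves the law of $J$ and all errors, so we may take $\sigma(0)$ uniform. The spins are then exchangeable.

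## 3. Learning curves from a replacement approach

Define
$$
C=(1-a^2)\sum_{k\ge0}a^{2k}J^k(J^\top)^k .\tag{5}
$$
By Lemma A.1, whp the series converges and $(1-a^2)I\preceq C\preceq KI$. The *Gaussian model* has, given $J$, independent patterns $x_t\sim\mathcal N(0,C)$ and labels $\operatorname{sign}(J_i\cdot x_t-\zeta_t)$ with fresh noise. Let $w^G$ minimise (3) for these data.

**Theorem 1.** *Let $\alpha,\beta,\lambda\in(0,\infty)$ and let $\mathcal E$ be admissible. For each fixed spin $i$,*
$$
|w|^2-|w^G|^2\to0,\qquad J_i\cdot(w-w^G)\to0
$$
*in probability. In particular, the difference of the two errors tends to zero.*

The proof uses the mean field map on $[-1,1]^N$,
$$
\Phi(z)_i=F\big((Jz)_i,\,1-[z]^2\big),\qquad F(h,v)=\mathbb E\tanh\beta(h+\sqrt v Z).
$$
The conditional mean of $\sigma(t)$ is $m(t)=\Phi(\sigma(t-1))$, with $m(0)=0=\Phi(0)$. Hence
$$
\sigma(t)=\sum_{l=0}^t\Big(\Phi^l(\sigma(t-l))-\Phi^l(m(t-l))\Big).\tag{6}
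$$
Let $\Lambda$ be the permutation invariant cutoff defined in Appendix C. Let $\Delta_l(t)$ be $(\Lambda\Phi^l)(\sigma(t-l))$ minus its conditional mean given $J$ and the history before time $t-l$. Set $\Delta_l(t)=0$ for $l>t$.

The next two statements hold for almost every sequence of matrices $J$, for large $N$. Probabilities in them are conditional on $J$.

**Proposition 2.** *There is $\theta<1$ with the following properties.*

*(i) $[\Delta_l(t)]\le K\theta^l$. For every unit $u$, the variable $u\cdot\Delta_l(t)$ is sub-Gaussian with scale $K\theta^l$, given the history before $t-l$.*

*(ii) With probability $1-e^{-cN}$, we have $|\sigma(t)-\sum_l\Delta_l(t)|\le K$ for all $t\le T$, and for every $l$ the matrix with columns $\Delta_l(t)$ has norm at most $K(l+1)\theta^l\sqrt N$.*

For fixed $l_0$, define the *truncated data*
$$
x(t)=\sum_{l<l_0}\Delta_l(t),\qquad y_i(t)=\operatorname{sign}\big(J_i\cdot x(t)-\zeta_i(t+1)\big).
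$$

**Proposition 3.** *There is a positive definite matrix $\Sigma_0$, polynomial in $J,J^\top$, such that the conclusion of Theorem 1 holds between the truncated data and Gaussian patterns of covariance $\Sigma_0$. As $l_0\to\infty$, $\|\Sigma_0-C\|\to0$ uniformly in $N$. Moreover, the minimisers and forces of spins 1 and 2 for the truncated data satisfy $w_1\cdot w_2\to0$ and $g_1\cdot g_2/N\to0$ in probability.*

These propositions are proved in Appendices A–E.

*Proof of Theorem 1.* Let $W$ and $\mathsf G$ have as rows the minimisers and forces of all spins for the truncated data. Exchangeability and Proposition 3 give
$$
\mathbb E\|W\|^4\le\mathbb E\sum_{i,j}(w_i\cdot w_j)^2=o(N^2),\qquad \mathbb E\|\mathsf G\|^4=o(N^4).
$$
By Proposition 2, the true and truncated pattern matrices differ by $X'+X''$, where $\|X'\|\le\eta\sqrt N$ and $\|X''\|_F\le K\sqrt N$. Here $\eta\to0$ as $l_0\to\infty$. Since $\zeta$ has a bounded density and $\|J\|\le3$ whp, the expected fraction of differing labels is at most $K\eta+o(1)$.

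Square (4) and average over $i$. The matrix $X'$ contributes at most $K\eta^2$, and $X''$ contributes at most
$$
K\|X''\|_F^2\big(N^{-2}\|W\|^2+N^{-3}\|\mathsf G\|^2\big)=o(1).
$$
By exchangeability, the true and truncated minimisers of any fixed spin approach each other in probability, as $N\to\infty$ and then $l_0\to\infty$. By (4), so do the Gaussian minimisers for patterns $\Sigma_0^{1/2}z_t$ and $C^{1/2}z_t$ with common $z_t$ and common noise. Proposition 3 completes the proof. ∎

## 4. Statistics of the correlation matrix

The *degree* of a word $\Pi$ in $J,J^\top$ is its number of letters $J$ minus its number of letters $J^\top$. We use the same term for norm limits of polynomials whose words have a common degree.

By Wick's theorem, $\mathbb E\operatorname{tr}\Pi$ tends to the number of noncrossing pairings of letters $J$ with letters $J^\top$. By sign and permutation symmetry, $\mathbb E\Pi$ is a multiple of $I$. By Gaussian concentration, each entry of $\Pi$ fluctuates by $O(N^{-1/2})$ in every $L^p$. Thus, almost surely,
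$$
\Pi_{ij}\to0\quad(i\ne j),\qquad \Pi_{ii},\ \operatorname{tr}\Pi\to0\quad(\deg\Pi\ne0).\tag{7}
$$
The word $J^k(J^\top)^k$ has exactly one such pairing. Therefore $\operatorname{tr}C\to1$ and $J_i^\top CJ_i\to1$. In particular, the normalising factor in (5) must be $1-a^2$; it is printed as $1/(1+a^2)$ in [1].

**Proposition 4.** *Almost surely,*
$$
\operatorname{tr}C^{-1}\to C_{-1}=\frac{x_1}{a^2(1-a^2)},
$$
*where $x_1$ is the unique positive solution of*
$$
x_1\prod_{n\ge1}(1+x_n)=a^2,\qquad x_{n+1}=x_1x_n\prod_{j<n}(1+x_j).\tag{8}
$$

*Proof.* The matrix $B=C/(1-a^2)$ has limiting moments and satisfies $B=I+a^2JBJ^\top$. Read a word occurring in $(JBJ^\top)^k$ as a path with up steps $J$ and down steps $J^\top$. A noncrossing pairing joins only steps at the same height, so the outer letters pair among themselves. They may therefore be replaced by an independent copy of $J$.

Put $S(x)=\lim\operatorname{tr}(I+xB)^{-1}$. The Marchenko–Pastur equation [18] for the Stieltjes transform $\mathsf m$ of $JBJ^\top$ then reads $-z\,\mathsf m(z)=S(\mathsf m(z))$. Taking $z=-(1+x)/(a^2x)$ gives the functional equation of [1, 11],
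$$
(1+x)S(x)=S(a^2xS(x)),\qquad x>0 .
$$

Set $x_1=a^2\lim\operatorname{tr}B^{-1}$ and $x_{n+1}=a^2x_nS(x_n)$. Letting $x\to\infty$ gives $a^2S(x_1)=x_1$. Taking $x=x_n$ gives $S(x_{n+1})=(1+x_n)S(x_n)$. This is the recursion in (8). Since $x_{n+1}\le a^2x_n$, we have $S(x_n)\to1$, which is the first equation in (8).

Every $x_n$ increases with $x_1$, so the solution is unique. ∎

At the solution the product converges geometrically, so no resummation is needed.

## 5. Results

We first recall what is known for independent $\mathcal N(0,I)$ patterns and a teacher of unit length. Let $U,Z$ be independent standard normals, and let $y=\operatorname{sign}(U-\zeta)$. For $\chi\ge0$, let $\Gamma_\chi(h,y)$ be the unique solution of $\Gamma=-\ell'(h+\chi\Gamma,y)$. Define
$$
\frac1{\alpha_c}=\min_{t\in\mathbb R}\mathbb E(Z-tyU)_+^2 .\tag{9}
$$
With $\Gamma=\Gamma_\chi(RU+sZ,y)$ and the ML cost, consider the equations
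$$
\mathbb E[U\Gamma]=0,\qquad \alpha\chi^2\,\mathbb E\Gamma^2=s^2,\qquad -\alpha\chi\,\mathbb E[Z\Gamma]=s .\tag{10}
$$

For these isotropic data, the ML estimator exists whp if $\alpha>\alpha_c$, and whp does not exist if $\alpha<\alpha_c$ [4]. For $\alpha>\alpha_c$, system (10) has a unique solution $(R,s,\chi)$ with $s,\chi>0$ [6]. The component of the estimator along the teacher then converges in probability to $R$, and the length of its orthogonal part to $s$ [5].

**Theorem 5.** *Consider one trajectory of (1), with $0<\beta<\infty$ and $\alpha>1$. Let $C_{-1}$ be given by Proposition 4. For each fixed spin, the following limits hold in probability.*

*(a) The EMF error converges to $\dfrac{1-a^2}{a^2(\alpha-1)}\,C_{-1}$.*

*(b) If $\alpha>\alpha_c$, the ML estimator exists whp and*
$$
\varepsilon_{ML}\to(R-1)^2+s^2\,C_{-1},\tag{11}
$$
*with $R,s$ given by (10).*

*(c) If $\alpha<\alpha_c$, then $\varepsilon_{ML}\to\infty$.*

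*(d) Formula (11) holds at $\lambda=0$ for every admissible cost with $\mathcal E''>0$ whose minimiser on isotropic data exists whp and has limiting parameters $R,s$.*

*Proof.* Let $\mathcal E''>0$, and write $w_\lambda$ for the minimiser of (3). Fix $K_0$. By Lemma F.1, in both models whp $\nabla^2E_0\succeq cI$ on the ball $|w|\le K_0$.

We have $\nabla E_0(w_\lambda)=-\lambda w_\lambda$. So if $|w_\lambda|\le K_0-1$ and $\lambda$ is small, then $w_0$ exists, is unique, and lies within $K\lambda$ of $w_\lambda$. Conversely, $|w_\lambda|\le|w_0|$ whenever $w_0$ exists. Theorem 1 with small $\lambda$ therefore shows the following, outside an event of vanishing probability. If one model has a bounded unpenalised minimiser, then so does the other, and their errors differ by $o(1)$.

By (4) and $J_i^\top CJ_i\to1$, this argument also applies when the Gaussian labels are generated by $J_i/|C^{1/2}J_i|$. Whitening and rotation invariance then give
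$$
w^G_0=R\,J_i+s\,C^{-1/2}u+o(1),
$$
where $u$ is uniform on the unit sphere orthogonal to $C^{1/2}J_i$. Since $u^\top C^{-1}u\to C_{-1}$ and $J_i^\top C^{-1/2}u\to0$, part (d) follows. The quoted results give (b) and (c).

For (a), regress $y/a$ on isotropic patterns. The coefficient along the teacher tends to $\mathbb E[Uy]/a=1$. The residual has variance $(1-a^2)/a^2$ and is independent of the other coordinates. The trace of the inverse Wishart matrix tends to $1/(\alpha-1)$. Hence $R=1$ and $s^2=(1-a^2)/(a^2(\alpha-1))$. ∎

The function minimised in (9) equals $1/2$ at $t=0$ and has negative slope there, so $\alpha_c>2$. At every temperature there is thus an interval $1<\alpha<\alpha_c$ in which the EMF error is finite and the ML error diverges. This reverses the ordering found in [1] for $\alpha\to\infty$.

## 6. Outlook

Theorem 1 also reduces penalised estimators, at every $\alpha>0$, to Gaussian problems of the kind studied in [7]. We have not obtained rates of convergence, and the cases $\beta=\infty$ and $\alpha=\alpha_c$ are not covered. Below $\alpha_c$ we prove that the error diverges, but not that the data are exactly separable. External fields and partly symmetric couplings would break the parity and degree arguments used below.

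## Appendix A. Details on products of random matrices

Let $a_1=(1+a)/2$. Let $\mathcal D$ be the polytope of diagonal matrices with $\|D\|\le a_1$ and $\sum_j|D_{jj}-a|\le\epsilon N$. At a vertex, all entries but at most one lie in $\{a,\pm a_1\}$, and at most $K\epsilon N$ differ from $a$. So $\mathcal D$ has at most $e^{K\epsilon\log(1/\epsilon)N}$ vertices.

**Lemma A.1.** *There are $n$ and $\epsilon>0$ such that the event*
$$
\Omega=\big\{\|J\|\le3,\ \ \|D_nJ\cdots D_1J\|\le\tfrac12\ \text{ for all }D_j\in\mathcal D\big\}
$$
*has probability at least $1-e^{-cN}$.*

*Proof.* Bai and Yin [19] proved that $\limsup\|J^n\|\le n+1$ almost surely, for matrices with independent $\mathcal N(0,1/N)$ entries. Removing the diagonal changes the norm by $o(1)$. Gaussian concentration gives $P(\|J^n\|>n+2)\le e^{-cN}$. Since also $\mathbb E\|J\|^k\le K^k$ for $k\le N$, Cauchy–Schwarz gives $\mathbb E\|J^n\|^{2p}\le(n+3)^{2p}$ for $p=\lfloor c_nN\rfloor$, with $c_n>0$ small.

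For a fixed product $P=D_nJ\cdots D_1J$, the expectation $\mathbb E\operatorname{Tr}(PP^\top)^p$ is a polynomial in the entries of the $D_j$ with nonnegative coefficients. It is therefore at most $N(a_1^n(n+3))^{2p}$. Choose $n$ with $a_1^n(n+3)\le1/4$. Then $\|P\|>1/2$ has probability at most $N4^{-p}$.

The norm is convex in each $D_j$. For small $\epsilon$, a union bound over vertices finishes the proof. ∎

All derivatives of $F$ are bounded, and $\partial_vF=F''/2$. The Jacobian of $\Phi$ is thus
$$
D\Phi(z)=\operatorname{diag}(F')\,J-F''z^\top/N .
$$
We have $0\le F'(h,v)\le F'(0,v)$ and $F'(0,1)=a$. For small $[z]$, the diagonal factor therefore lies in $\mathcal D$, and the rank one term has norm at most $K[z]$.

Consequently there is $\epsilon_0>0$ such that, on $\Omega$, the map $\Phi^n$ is $\frac34$-Lipschitz on $\{[z]\le5\epsilon_0\}$, and all diagonal factors along orbits from this ball lie in $\mathcal D$. Put
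$$
\theta=(3/4)^{1/n},\qquad \mathcal G_r=\{z:[\Phi^{k_0}(z)]\le r\epsilon_0\},
$$
where the constant $k_0$ is fixed in Appendix C. For $z\in\mathcal G_5$ we have $[\Phi^l(z)]\le K\theta^l$. Any product of $l$ consecutive Jacobians along the orbit, with or without the rank one terms, has norm at most $K\theta^l$. Write $B_l=D\Phi^l(z)$.

**Lemma A.2.** *Let $\Xi^l_{ij}=(JB_l)_{ij}^2-|B_le_j|^2/N$. With probability $1-e^{-cN}$, for all $z\in\mathcal G_5$, $l\ge0$ and unit $u$,*
$$
|(\Xi^l)^\top u|_1\le K(l+1)^2\theta^{2l},\qquad \sum_{i,j}(JB_l)_{ij}^4\le K(l+1)^4\theta^{4l}.
$$

*Proof.* The first quantity is the maximum, over diagonal sign matrices $V$, of
$$
f=\sum_iu_i\big((JMJ^\top)_{ii}-\operatorname{tr}M\big),\qquad M=B_lVB_l^\top .
$$
Dropping the rank one terms changes $M$ by at most $Kl\theta^{2l}$ in Frobenius norm, and changes $f$ by the same order. So let $M=PVP'^\top$, where $P$ and $P'$ are products $D_lJ\cdots D_1J$ with separate diagonal factors. These satisfy $\|D_j\|\le\beta$ for $j\le k_0$, and $D_j\in\mathcal D$ afterwards. By multilinearity we may restrict the factors to vertices and $u$ to a $\frac12$-net. This leaves $e^{K(l+1)N}$ choices.

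Fix one choice. On $\Omega$, telescoping shows that $f$ is $K(l+1)\theta^{2l}$-Lipschitz in $J$ for the Frobenius norm.

To bound its median, resample row $i$, and mark the resulting matrices by hats. We may assume that both $J$ and $\hat J$ lie in $\Omega$. Since $J_i$ is independent of $\hat M$,
$$
J_i^\top\hat MJ_i-\operatorname{tr}\hat M=O(\theta^{2l}N^{-1/2})\quad\text{in }L^2 .
$$
Telescope $J_i^\top(P-\hat P)$ with the hatted factors on the left. Each term contains a scalar $J_i^\top\hat Qe_i$, where $\hat Q$ is a partial product. This scalar is conditionally Gaussian with variance at most $\|\hat Q\|^2/N$. The same applies to $P'$, and $|\operatorname{tr}(M-\hat M)|\le Kl\theta^{2l}/N$. Each bracket in $f$ is therefore $O((l+1)\theta^{2l}N^{-1/2})$ in $L^2$ on $\Omega$. So the median of $f$ is $O((l+1)\theta^{2l})$.

Apply Gaussian concentration to a Lipschitz extension of $f$. A deviation of $K(l+1)^2\theta^{2l}$ has probability at most $e^{-K'(l+1)N}$, where $K'$ grows with $K$. A union bound over the choices and over $l$ proves the first inequality.

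Averaging $|\Xi^lv|^2$ over random sign vectors $v$ bounds $\|\Xi^l\|_F$ by the same quantity. This gives the second inequality. ∎

A bounded sequence of vectors $u$ is *flat* if
$$
\lim_{\eta\to0}\limsup_N\max_{|I|\le\eta N}|u_I|=0 .
$$
It is *generic* if $\Pi u$ is flat for every word $\Pi$ of degree at most zero. We need two sources of generic vectors.

First, if $\deg\Pi\neq0$, then $\mathbb E|\Pi e_i|_4^4=O(1/N)$ by Section 4. Hölder's inequality and Gaussian concentration make $\Pi e_i$ flat almost surely. Since $J_i=J^\top e_i$, the vector $QJ_i$ is generic whenever $Q$ has degree zero.

Second, suppose that a random vector $\xi$ of bounded norm satisfies
$$
P(|v\cdot\xi|>\eta)\le2e^{-c\eta^2N}\qquad(|v|=1,\ \eta\le1).\tag{A.1}
$$
Then $\xi$ is generic whp, by a union bound over a net of sparse vectors.

## Appendix B. Mean field calculations at fixed couplings

We use the following master theorem [15, Theorem 2.10 and Remark 2.12]. Start from finitely many standard Gaussian vectors independent of $J$. Form finitely many further vectors by polynomially bounded coordinatewise maps and by multiplication with $J$ or $J^\top$. Attach a scalar random variable $Z^q$ to each vector $q$, as follows.

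- Initial vectors receive independent standard normals, and coordinatewise maps act on the scalars.
- $Z^{Jq}=\hat Z^q+\sum_uc_uZ^u$. The sum runs over earlier products $J^\top u$, and $\sum_uc_u\check Z^u$ is the $L^2$ projection of $Z^q$ on the span of the $\check Z^u$. The rule for $J^\top q$ exchanges $\hat Z$ and $\check Z$.
- The families $\hat Z$ and $\check Z$ are centred Gaussian, independent of each other and of the initial variables. Each has covariance $\mathbb EZ^qZ^{q'}$.

Then empirical averages of polynomially bounded functions of the coordinates converge almost surely to the corresponding expectations. For Lipschitz maps, the missing diagonal of $J$ has no effect on limits of first and second moments.

We need to admit inputs that depend on $J$. A *centred program* has, besides Gaussian noise, finitely many inputs $y$ that are deterministic given $J$. We require that each $y/\sqrt N$ is flat, and that their joint empirical law converges to the law of a variable $Y$. The matrices are applied only to centred vectors $\tilde q=q-\mathbb Eq$, where $\mathbb E$ averages over the noise. We set $Z^{\tilde q}=Z^q-\mathbb E(Z^q\mid Y)$. The allowed coordinatewise operations are Lipschitz maps, multiplication by bounded Lipschitz functions, and thresholding against fresh noise of bounded density.

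**Lemma B.1.** *For almost every sequence $J$, every vector $q$ of every centred program satisfies*
$$
[q]^2\to\mathbb E(Z^q)^2\ \text{ in }L^1,\qquad [\mathbb Eq]^2\to\mathbb E\big(\mathbb E(Z^q\mid Y)\big)^2,\qquad \sup_{|v|=1}\mathbb E(v\cdot\tilde q)^2=o(N).
$$
*Moreover, $q/\sqrt N$ is flat in probability.*

*Proof.* By clipping, smoothing and rounding, it suffices to treat Lipschitz maps from a countable family, and inputs with values in a fixed finite set. The approximation errors propagate continuously, because $\|J\|\le3$ and the scalar multiplication rule is a bounded linear map on $L^2$.

Each $q$ is now Lipschitz in the noise, so $\|\operatorname{Cov}q\|\le K$ and $[q]$ concentrates. This gives the third limit. It also gives $\mathbb E|(J-J')\tilde q|^2\le K\|J-J'\|_F^2$. By induction along the program,
$$
\mathbb E[q_J-q_{J'}]^2\le K\|J-J'\|_F^2/N
$$
for matrices of norm at most 3. Thus $[\mathbb Eq]$ and $(\mathbb E[q]^2)^{1/2}$ deviate by $\eta$ from their medians with probability at most $2e^{-c\eta^2N^2}$. There are only $e^{KN}$ inputs. It is therefore enough to find the limits for inputs independent of $J$.

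After a permutation and a change of $o(N)$ coordinates, such inputs have independent coordinates with the law of $Y$. Replace each centring vector $\mathbb Eq$ by the function $\mathbb E(Z^q\mid Y=y)$ of the inputs. The master theorem applies to this modified program, with exactly the stated scalar rules.

Run two copies with independent noise. By induction, their scalars are independent given $Y$. The normalised inner product of the two copies of a centred vector hence tends to zero, and so does the norm $[\cdot]$ of its mean. It follows that the modified and centred programs agree asymptotically, which proves the first two limits. Flatness follows from the first limit applied to $(|q|-K)_+$, coordinatewise. ∎

For $m\in[-1,1]^N$, let $\sigma$ have independent spins with mean $m$. Let $z^r_j$ equal $\sigma_j$ with probability $r$ and $m_j$ otherwise, independently over $j$.

**Lemma B.2.** *There is $\vartheta=\vartheta(\beta)<1$ such that, for each fixed $l$ and uniformly in $m$ and $r$,*
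$$
P\big([\Phi^l(z^r)-\Phi^l(m)]>2\vartheta^l\big)\le e^{-c_lN}.
$$

*Proof.* We argue along subsequences. Put $z_l=\Phi^l(z^r)$, and take $m$ and the vectors $J\mathbb Ez_l$ as inputs. Along a subsequence, they can be made flat by changing $o(N)$ coordinates. This is harmless because $F$ is bounded. By Lemma B.1, the scalar $[z_l]^2$ in $\Phi$ can be replaced by its limit at each step.

Let $b_l=\lim[\tilde z_l]^2$ and $v_l=1-\lim[\mathbb Ez_l]^2$, so that $b_l\le v_l$. The scalar rules give
$$
Z^{z_{l+1}}=F\big(Y_l+\sqrt{b_l}\,Z,\ v_l-b_l\big),\qquad \mathbb EY_l^2\le9 .
$$
Its conditional mean is $F(Y_l,v_l)$. By induction, $[\mathbb Ez_l-\Phi^l(m)]\to0$.

Put $H=Y_l+\sqrt{v_l}Z$. The Hermite expansion gives
$$
b_{l+1}\le\frac{b_l}{v_l}\,\mathbb E\operatorname{Var}(\tanh\beta H\mid Y)=\frac{b_l}{v_l}\big(v_{l+1}-\mathbb E\operatorname{sech}^2\beta H\big),
$$
where $0/0=0$. Since $\mathbb EH^2\le10$, the last expectation is at least a constant $1-\vartheta^2>0$. Hence $b_l\le\vartheta^{2l}v_l$.

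The median of $[z_l-\Phi^l(m)]$ is thus at most $\sqrt2\,\vartheta^l+o(1)$. Changing $\eta N$ coordinates of $z^r$ changes this quantity by at most $K_l\sqrt\eta$. Concentration of product measures in Hamming distance finishes the proof. ∎

## Appendix C. Decomposition of the trajectory

Choose $k_0$ with $2\sum_{l\ge k_0}\vartheta^l\le\epsilon_0/8$. Apply Lemma B.2 at all times, for $k_0\le l<k_0+n$. Telescoping as in (6) gives, inductively in $t$,
$$
[\Phi^{k_0}(\sigma(t))]\le\tfrac34[\Phi^{k_0}(\sigma(t-n))]+\epsilon_0/8,
$$
where $\sigma=0$ at negative times. The left side thus stays below $\epsilon_0/2$, and
$$
\sigma(t),\,m(t)\in\mathcal G_1\ \text{ for all }t\le T,\quad\text{with probability }1-e^{-cN}.\tag{C.1}
$$
Also, if $m\in\mathcal G_1$, then $z^r\in\mathcal G_{3/2}$ with probability $1-e^{-cN}$.

**Lemma C.1.** *Let $z\in\mathcal G_4$, $|u|=1$ and $\psi=u\cdot\Phi^k$. Define $z_l=\Phi^l(z)$, the adjoint vectors $u_l=D\Phi^{k-l}(z_l)^\top u$, and*
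$$
\varrho_j=\sup_{s:\,|z_j+s|\le1}\big|\psi(z+se_j)-\psi(z)-s\,\partial_j\psi(z)\big| .
$$
*Then $\sum_j\varrho_j\le K\theta^k$ and $\max_j\varrho_j\le K\max_l|u_l|_\infty$.*

*Proof.* For each $j$ choose $s$. Put
$$
d_l=\Phi^l(z+se_j)-z_l,\qquad \nu_l=[z_l+d_l]^2-[z_l]^2,\qquad \mathcal R_l=d_{l+1}-D\Phi(z_l)d_l .
$$
Then $|d_l|\le K\theta^l$ and $|\nu_l|\le K|d_l|/\sqrt N$. The quantity to be bounded is $\sum_{l<k}u_{l+1}\cdot\mathcal R_l$. Taylor's formula gives
$$
(\mathcal R_l)_i=\tfrac12F''_i\Big((Jd_l)_i^2-\frac{|d_l|^2}N\Big)+O\big(|(Jd_l)_i|^3+|(Jd_l)_i||\nu_l|+\nu_l^2\big).\tag{C.2}
$$
In particular $|\mathcal R_l|_1\le K\theta^{2l}$, which proves the second claim.

Let $b_{lj}=JB_le_j$ and $\delta_l=|d_l-sB_le_j|\le K\theta^l$. Set
$$
\mu_{lj}=|b_{lj}|_4^2+\theta^{2l}N^{-1/2},\qquad \mu_j=\sum_l\theta^{-l}\mu_{lj}.
$$
Lemma A.2 gives $\sum_j\mu_j^2\le K$. By (C.2), $|\mathcal R_l|\le K(\mu_{lj}+\theta^l\delta_l)$. We also have $\delta_l\le K\sum_{l'<l}\theta^{l-l'}|\mathcal R_{l'}|$. The discrete Gronwall inequality, applied to $\theta^{-l}\delta_l$, gives $\delta_l\le K\theta^l\mu_j$. It follows that
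$$
|\nu_l|\le K\Big(\frac{|(B_l^\top z_l)_j|}N+\frac{\theta^l\mu_j}{\sqrt N}+\frac{\theta^{2l}}N\Big),
$$
and the sum of this bound over $j$ is at most $K\theta^l$.

For a unit vector $p$ independent of $j$, (C.2) yields
$$
|p\cdot\mathcal R_l|\le K\Big(\big|\big((\Xi^l)^\top(F''\circ p)\big)_j\big|+|p\circ b_{lj}|(\delta_l+\mu_{lj})+\delta_l^2+\frac{\theta^l\delta_l}{\sqrt N}+\theta^l|\nu_l|\Big).
$$
Sum over $j$, using Lemma A.2, Cauchy–Schwarz and $\sum_j|p\circ b_{lj}|^2\le\|JB_l\|^2$. The result is at most $K(l+1)^2\theta^{2l}$. Since $|u_{l+1}|\le K\theta^{k-l}$, summing over $l$ proves the first claim. ∎

*Proof of Proposition 2.* Let $m\in\mathcal G_1$ and $\psi=u\cdot\Phi^l$. With $\sigma'$ an independent copy of $\sigma$,
$$
\frac d{dr}\mathbb E\psi(z^r)=\sum_j\mathbb E\Big(\psi\big(z^r|_{z_j=\sigma_j'}\big)-\psi\big(z^r|_{z_j=m_j}\big)\Big).
$$
Expand both terms about $z^r$. The linear parts cancel in expectation. Lemma C.1 and integration over $r$ give
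$$
|\mathbb E\Phi^l(\sigma)-\Phi^l(m)|\le K\theta^l+e^{-cN}.\tag{C.3}
$$

Let $\Lambda\in[0,1]$ be a Lipschitz function of $[\Phi^{k_0}(z)]^2$, equal to one on $\mathcal G_2$ and zero outside $\mathcal G_3$. Then (6), (C.1) and (C.3) prove the first part of (ii). The first part of (i) is immediate.

Write $\nabla_j\psi=\frac12(\psi|_{\sigma_j=1}-\psi|_{\sigma_j=-1})$. On $\mathcal G_4$, Lemma C.1 gives $|\nabla\psi|\le K\theta^l$. Applied with $u$ parallel to $\Phi^{k_0}(\sigma)$, it also gives $|\nabla\Lambda|\le KN^{-1/2}$. Since $|\psi|\le K\theta^l\sqrt N$ there, and $\nabla(\Lambda\psi)=0$ outside $\mathcal G_4$, we have $|\nabla(\Lambda\psi)|\le K\theta^l$ everywhere.

A function of independent spins whose discrete gradient has norm at most $b$ everywhere is sub-Gaussian with scale $Kb$ [20, Theorem 6.7]. This proves (i). For unit $u,v$, the martingale $\sum_tv_t\,u\cdot\Delta_l(t)$ is then sub-Gaussian with scale $K\theta^l$. A union bound over nets and over $l$ completes (ii). ∎

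## Appendix D. Gaussian behaviour of the fields

Fix $l_0$ and a time window of fixed length, containing all the innovations of the patterns considered. Start the chain $k$ steps before the window, from a *regular* state. This means a state in $\mathcal G_1$ from which $\sigma(t)$ and $m(t)$ whp stay in $\mathcal G_1$ until the window ends. By (C.1) and Markov's inequality, the states of the trajectory are regular whp.

In this appendix and the next, $o(1)$ refers to the limit $N\to\infty$ followed by $k\to\infty$. Estimates are uniform over regular states and over generic vectors with given flatness bounds. This uniformity follows by arguing along subsequences. Put $A=aJ$.

**Lemma D.1.** *There are constants $\gamma_n\ge0$, with $\gamma_0>0$ and $\sum_n\gamma_n=1-a^2$, for which the following holds. For $\tau\ge0$ let*
$$
\Sigma_\tau=\sum_{l+\tau<l_0}\ \sum_{n\le l}\gamma_nA^{l-n}(A^\top)^{l+\tau-n},\qquad\Sigma_{-\tau}=\Sigma_\tau^\top .
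$$

*(a) Finitely many fields $u\cdot x(t)$, with generic $u$, are asymptotically centred Gaussian and independent of the noises $\zeta_1,\zeta_2$. The asymptotic covariance of $u\cdot x(t)$ and $u'\cdot x(t+\tau)$ is $u^\top\Sigma_\tau u'$.*

*(b) For generic $u,u'$ and continuous $\phi$ of polynomial growth, the vector $\mathbb E[\phi(u\cdot x(t),u'\cdot x(t))\,x(t)]$ is within Euclidean distance $o(1)$ of its value for $x(t)\sim\mathcal N(0,\Sigma_0)$.*

*(c) If $\|M\|_F\le K\sqrt N$, then $x(t+\tau)^\top Mx(t)/N=\operatorname{tr}(M\Sigma_\tau)+o(1)$ in every $L^p$.*

*Proof.* **Step 1: products of Jacobians.** Fix a time $s$ in the window. Let $\sigma=\sigma(s)$ and $V=\operatorname{diag}(1-m_j(s)^2)$. Obtain $\sigma'$ by keeping each spin with probability $r$, and otherwise redrawing it from its conditional law. Let $B_l,B_l'$ be the Jacobians at $\sigma,\sigma'$. We claim that for $l\le l'$, generic $u$ and any unit $v$,
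$$
v^\top B_lVB_{l'}'^\top u=\sum_{n\le l}\gamma_n(r)\,v^\top A^{l-n}(A^\top)^{l'-n}u+o(1)\tag{D.1}
$$
in probability. We also claim that the adjoint vectors of $u$ have maximal entry $o(1)$.

Write the chain and the iterates of $\Phi$ as a centred program, as in Lemma B.2. By (C.3), the means of $\sigma(s-1)$, $\Phi^j(\sigma)$ and $\Phi^j(\sigma')$ have norm $[\cdot]$ at most $K\theta^k+o(1)$. We set the corresponding inputs to zero. This changes the spins and diagonal factors by $o(1)$ in $[\cdot]$. The vectors multiplied by these factors below are flat uniformly in $k$, so they too change by $o(1)$.

Let $H_0$ be the scalar of $J\sigma(s-1)$. Let $H_j,H_j'$ be those of $J\Phi^{j-1}(\sigma)$ and $J\Phi^{j-1}(\sigma')$. They are centred Gaussian. Scalars at different depths from the deterministic start are independent given $Y$. Indeed, by induction their centred arguments are orthogonal, so the Gaussian variables generated from them are independent.

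The scalars $D_j,D_j'$ of the diagonal factors $F'$ are the same even function of $H_j$ and $H'_j$, and $V$ is even in $H_0$. The variance of $H_j$ and the second argument of $F$ add up to one, so $\mathbb ED_j=a$. The Hermite expansion of an even function gives $\mathbb ED_jD_j'\ge a^2$.

*Backward pass.* Put $u_{l'}=\sqrt Nu$ and $u_{j-1}=J^\top D_j'u_j$. Take the vectors $\bar u_j=\sqrt N(A^\top)^{l'-j}u$ as inputs, and use the same symbols for their scalars. We show inductively that
$$
Z^{u_j}=\bar u_j+\check Z_j,
$$
where $\check Z_j$ belongs to the family $\check Z$ and $\check Z_{l'}=0$. By parity, $D'_jZ^{u_j}$ is orthogonal to the family $\hat Z$, so no projection term arises. Its conditional mean is $a\bar u_j$. Lemma B.1 then identifies the mean of $u_{j-1}$ with $aJ^\top\bar u_j=\bar u_{j-1}$, which closes the induction. For $j\ne j'$ we have $\mathbb E\check Z_{j-1}\check Z_{j'-1}=a^2\mathbb E\check Z_j\check Z_{j'}$. Hence the $\check Z_j$ are independent.

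*Forward pass.* Put $p_0=Vu_0$ and $p_j=D_jJp_{j-1}$. Define
$$
c_0=\gamma_0(r)=\mathbb EV,\qquad c_j=c_{j-1}\mathbb ED_jD_j',\qquad \gamma_j(r)=c_j-a^2c_{j-1}\ge0,
$$
$$
\bar p_0=c_0\bar u_0,\qquad \bar p_j=A\bar p_{j-1}+\gamma_j(r)\bar u_j .
$$
The vectors $J\bar p_{j-1}$ are allowed inputs, because $j\le l'$ and $u$ is generic. We show inductively that $Z^{p_j}$ has conditional mean $\bar p_j$, and projection $c_j\check Z_j$ on the family $\check Z$. Given this for $j-1$, the rules yield
$$
Z^{p_j}=D_j\Big(J\bar p_{j-1}+\hat Z_j+c_{j-1}\big(D_j'Z^{u_j}-a\bar u_j\big)\Big).
$$
The new Gaussian variable $\hat Z_j$ is independent of the fields of the chain and of all $H,H'$. To see this, note that $Z^{p_{j-1}}$ depends on those fields only through an even function at depth $j-1$, whereas the spin or iterate of $\Phi$ at that depth is odd. Taking the conditional mean and the projection of the last display closes the induction.

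The rank one terms of the Jacobians have coefficients $F''\cdot u_j/N$ and $\Phi^{j-1}(\sigma)\cdot p_{j-1}/N$. Both tend to zero by the same parity. Finally, the constants depend on the past only through $\operatorname{Var}H_0=1-o(1)$, and we take their limiting values. Lemma B.1 now gives both claims. Set $\gamma_n=\int_0^1\gamma_n(r)\,dr$.

**Step 2: normal approximation.** Condition on the history before $s$. Expansion in the product basis gives
$$
\operatorname{Cov}(f,f')=\int_0^1\mathbb E\big[\nabla f(\sigma)^\top V\,\nabla f'(\sigma')\big]dr .
$$
Let $\psi$ be a finite sum of functions $u\cdot\Lambda\Phi^l$ with generic $u$, centred by its conditional mean. By Step 1 and Lemma C.1, $|\nabla\psi|_\infty=o(1)$, and $\nabla\psi$ differs from the ordinary gradient by $o(1)$ in $\ell^2$. For $f=v\cdot\Lambda\Phi^l$ with arbitrary unit $v$, the two gradients differ by at most $K$ in $\ell^1$.

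We may therefore use ordinary gradients in $\nabla f^\top V\nabla\psi$, and apply (D.1). Since $\nabla_je^{\mathrm i\psi}=\mathrm ie^{\mathrm i\psi}\nabla_j\psi+O((\nabla_j\psi)^2)$ and all discrete gradients are bounded,
$$
\operatorname{Cov}(f,e^{\mathrm i\psi})=\mathrm i\,c_{f\psi}\,\mathbb Ee^{\mathrm i\psi}+o(1)\quad\text{in }L^1 .\tag{D.2}
$$
Here $c_{f\psi}$ is the deterministic number obtained from (D.1). This applies to $f=\psi$, because $(\sigma,\sigma')$ is exchangeable and each pair of depths can be ordered. It also applies to arbitrary $v$ when $f$ and $\psi$ have the same depth $l$.

With $f=\psi$ and $\psi$ rescaled, (D.2) is the differential equation of a Gaussian characteristic function. Redrawing spins 1 and 2 changes $\psi$ by $o(1)$, which gives independence from their noises. Conditioning successively on the times in the window proves (a).

With arbitrary $v$, the same conditioning proves (b) for exponential $\phi$. The sub-Gaussian bounds of Proposition 2 extend it to the stated class.

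**Step 3: quadratic forms and normalisation.** Suppose first that $\|M\|\le K$. For $u\sim\mathcal N(0,I/N)$,
$$
x^\top Mx'/N=\mathbb E_u\big[(u\cdot x)(M^\top u\cdot x')\big].
$$
Both directions are generic by (A.1). Applying (a) with one copy of $u$, and then with two independent copies, gives the mean and the vanishing variance in (c).

For general $M$, the singular values above $K_1$ have sum at most $KN/K_1$. By sub-Gaussianity, their contribution is $O(1/K_1)$ in every $L^p$. This proves (c).

Taking $M=I$ shows that $[x(t)]^2$ tends to $\sum_{n+j<l_0}\gamma_na^{2j}$. By Proposition 2 and $[\sigma(t)]=1$, this number tends to one as $l_0\to\infty$. Hence $\sum_n\gamma_n=1-a^2$. ∎

In particular, $\Sigma_0\succeq\gamma_0I$ and $\|\Sigma_0-C\|\to0$ as $l_0\to\infty$. The matrix $\Sigma_\tau$ has degree $-\tau$.

## Appendix E. Details of the replacement calculation

We prove Proposition 3, treating spins $i=1,2$ together.

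Divide time into periods of length $l_0+L$. In each period keep the $L$ samples whose innovations and label noise all belong to that period. Call them a *block*; the first and last blocks may be shorter. Add to the cost of spin $i$ the term $-\kappa\,\mathfrak h_i\cdot w$, where $\kappa>0$ and the $\mathfrak h_i\sim\mathcal N(0,I/N)$ are independent. Both modifications are removed at the end.

Let $\mathcal F_b$ be generated by the $\mathfrak h_i$ and the first $b$ periods. *Hybrid $b$* uses the truncated data in blocks $1,\dots,b$. In later blocks it uses independent Gaussian samples of covariance $\Sigma_0$, drawn separately for the two spins. We follow the observables
$$
O=v\cdot w_i,\qquad w_i^\top Qw_{i'},\qquad g_1\cdot g_2/N,
$$
with $|v|$ and $\|Q\|$ bounded, and write $O^{(b)}$ for their values in hybrid $b$.

Outside an event of exponentially small probability, all pattern matrices have norm at most $K\sqrt N$, and $|\mathfrak h_i|,|w_i|\le K$. This event contributes negligibly to all moments below. Constants may now depend on $l_0,L,\kappa,\lambda$. The symbol $\tilde O$ denotes a bound in every $L^p$, up to powers of $\log N$.

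Let $G_i$ be the inverse Hessian at the minimiser, so that $\partial w_i/\partial\mathfrak h_i=\kappa G_i$. Gaussian integration by parts gives
$$
\mathbb E\big(\mathfrak h\cdot f-N^{-1}\operatorname{div}f\big)^2\le N^{-1}\mathbb E|f|^2+N^{-2}\mathbb E\|Df\|_F^2 .
$$
Taking $f=Qw_i$, we obtain
$$
\kappa\operatorname{tr}(QG_i)=\mathfrak h_i^\top Qw_i+O(N^{-1/2})\quad\text{in }L^2.\tag{E.1}
$$

### E.1. Adding blocks

Consider one spin and a *cavity* data set $X$, with minimiser $w$ and inverse Hessian $G$. Add a fixed number of blocks, each centred and sub-Gaussian given the cavity and the preceding blocks. Let $X_+$ be the added patterns, $w^+$ the new minimiser, and $g$ the forces on the added samples.

The added loss is no larger at $w^+$ than at $w$, so $|g|\le K(1+|X_+^\top w|)$. We claim that
$$
w^+-w=\delta_1+\delta_2+\tilde O(N^{-3/2}),\qquad
\delta_1=\frac{GX_+g}N,\quad \delta_2=-\frac{GX\big(\ell'''\circ(X^\top\delta_1)^{\circ2}\big)}{2N}.\tag{E.2}
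$$
Sub-Gaussianity gives $|X^\top\delta_1|_\infty=\tilde O(N^{-1/2})$ and $|X^\top\delta_1|=\tilde O(1)$. Hence $|\delta_2|=\tilde O(N^{-1})$. By Taylor's formula, the cavity gradient at $w+\delta_1+\delta_2$ equals $X_+g/N+\tilde O(N^{-3/2})$. At $w^+$ it equals $X_+g/N$. Strong convexity proves (E.2).

Consequently
$$
g=-\ell'\big(X_+^\top w+\chi g+\tilde O(N^{-1/2})\big),\qquad \chi=X_+^\top GX_+/N\succeq0 .\tag{E.3}
$$
This equation is stable, since $\|(I+D\chi)^{-1}\|\le1+\|D\|\|\chi\|$ for diagonal $D\succeq0$.

For patterns $x,x'$ in different blocks and a cavity matrix with $\|M\|_F\le K\sqrt N$, successive conditioning gives $x^\top Mx'/N=\tilde O(N^{-1/2})$. Up to this error, the forces in each block are therefore those obtained by adding that block alone.

Index the samples of one block by $p=(i,t)$. Every observable has the expansion
$$
N(O^+-O)=\sum_{\rm blocks}\Theta+\tilde O(N^{-1/2}),
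$$
$$
\Theta=\sum_pg_p\,v_p\cdot x_p+\sum_{p,p'}g_pg_{p'}\Big(c_{pp'}+\frac{x_p^\top M_{pp'}x_{p'}}N\Big).\tag{E.4}
$$
The coefficients depend only on the cavity, and satisfy $|v_p|,|c_{pp'}|\le K$ and $\|M_{pp'}\|_F\le K\sqrt N$.

To check this, note that $v\cdot\delta_2=\delta_1^\top M\delta_1$ with
$$
M=-\frac1{2N}X\operatorname{diag}(\ell'''\circ X^\top Gv)X^\top,\qquad \|M\|_F\le K|X^\top Gv|\le K\sqrt N .
$$
This covers the first two types of observable. For $g_1\cdot g_2/N$, the new samples give the terms $c_{pp'}$. The old samples give a function of $(w_1,w_2)$ with bounded gradient and with Hessian of Frobenius norm at most $K\sqrt N$. Its third order remainder is $\tilde O(N^{-3/2})$, because every old field moves by $\tilde O(N^{-1/2})$.

In particular, one block changes any observable by $O(1/N)$ in $L^2$.

### E.2. Fluctuations

Put $\omega_i=\mathbb E[w_i^{(0)}\mid\mathcal F_0]$, and define the accumulated drift
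$$
\mathcal A_{i,b}=\sum_{b'\le b}\mathbb E\big[w_i^{(b')}-w_i^{(b'-1)}\mid\mathcal F_{b'-1}\big].
$$
By (E.4), it is bounded whp.

Reveal the first $b$ periods, and then the remaining Gaussian blocks. This writes $w_i^{(b)}-\omega_i-\mathcal A_{i,b}$ as a martingale sum. Each increment is a centred conditional expectation of the effect (E.2) of one block.

The terms of size $\tilde O(1/N)$ sum to $\tilde O(N^{-1/2})$. For unit $v$, the variable $Nv\cdot\delta_1$ is bounded by a product of two sub-Gaussian variables. Bernstein's inequality for martingales therefore gives
$$
w_i^{(b)}=\omega_i+\mathcal A_{i,b}+\xi_{i,b}+o(1),\tag{E.5}
$$
where $\xi_{i,b}$ satisfies (A.1) given $\mathcal F_0$, uniformly in $b$.

For any observable, the Efron–Stein inequality bounds the fluctuation due to the Gaussian blocks by $O(N^{-1/2})$. The process $\mathbb E[O^{(b)}\mid\mathcal F_b]$ has increments of size $O(1/N)$. Moving the conditioning back by $k$ periods subtracts $k$ martingales with increments of this size. Hence
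$$
O^{(b)}-O^{(0)}=\sum_{k<b'\le b}\mathbb E\big[O^{(b')}-O^{(b'-1)}\mid\mathcal F_{b'-k}\big]+O(kN^{-1/2})\quad\text{in }L^2.\tag{E.6}
$$
For the same reason, the conditioning in $\mathcal A_{i,b}$ may be moved back by $k$ periods at a cost $O(kN^{-1/2})$.

### E.3. The Gaussian endpoint

In hybrid 0, the stationarity condition for spin $i$ reads $\lambda w=\kappa\mathfrak h+N^{-1}\sum_tg_tx_t$. Remove one sample, and let $w^\circ$ be the resulting minimiser. By (E.3), the force on that sample is $\Gamma_{\chi_0}(w^\circ\cdot x,y)+o(1)$, with $\chi_0=\operatorname{tr}(G\Sigma_0)$.

Average over its label and integrate by parts in $x$. Linear observables concentrate, so
$$
(\lambda+c_2\Sigma_0)\,\omega_i=\kappa\mathfrak h_i+c_1\Sigma_0J_i+o(1).\tag{E.7}
$$
The scalars $c_1,c_2$ are bounded, and $c_2\ge0$ because $\partial_h\Gamma\le0$. Our estimates are uniform over their compact range. By (E.7), $\omega_i$ is generic. Together with (7), equation (E.7) also gives
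$$
\mathfrak h_{i'}^\top Q\omega_i,\quad J_{i'}^\top Q\omega_i,\quad \omega_{i'}^\top Q\omega_i,\quad J_{i'}^\top QJ_i\ \longrightarrow\ 0\qquad\text{if }i\ne i'\text{ or }\deg Q\ne0 .\tag{E.8}
$$

Next, take the inner product of the stationarity condition with $Qw$, where $\deg Q\neq0$. Use $x^\top Qw=x^\top Qw^\circ+g\,x^\top QGx/N+o(1)$ and the concentration of quadratic observables. Conditionally on $\mathcal F_0$, this gives
$$
\mathbb E\,w^\top(\lambda+c_2\Sigma_0)Qw=(\kappa\mathfrak h_i+c_1\Sigma_0J_i)^\top Q\omega_i+O\big(\mathbb E|\operatorname{tr}(\Sigma_0QG)|\big)+o(1).
$$
The right side tends to zero by (E.1) and (E.8). Choosing $Q=(\lambda+c_2\Sigma_0)^{-1}\Sigma_\tau$ shows that $w_i^\top\Sigma_\tau w_i\to0$ for $\tau\ne0$. By independence and (E.8), $w_1^\top\Sigma_\tau w_2\to0$ for all $\tau$, and $w_1\cdot w_2\to0$.

Finally, changing one sample $(x,y)$ of spin 1 to $(-x,-y)$ preserves the law and the cost, and reverses that force. So $\mathbb E(g_1\cdot g_2/N)^2=O(1/N)$.

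### E.4. Replacing one block

Define the defect of hybrid $b$ by
$$
\mathsf d_b=\sum_i|\mathcal A_{i,b}|+\sum_{\substack{i,i',\ |\tau|<L\\ i\ne i'\text{ or }\tau\ne0}}\big|w_i^{(b)\top}\Sigma_\tau w_{i'}^{(b)}\big| .
$$
By E.3, $\mathbb E\mathsf d_0\to0$. We claim that, for every observable with $\mathcal F_{b-k}$-measurable coefficients,
$$
N\,\mathbb E\Big|\mathbb E\big[O^{(b)}-O^{(b-1)}\mid\mathcal F_{b-k}\big]\Big|\le K\,\mathbb E\mathsf d_{b-k}+o(1),\tag{E.9}
$$
with $K$ independent of $k$.

Take as cavity the hybrid with blocks $b-k+1,\dots,b$ removed, and condition on it and on $\mathcal F_{b-k}$. Its minimisers $w_i$ are within $o(1)$ of $w_i^{(b-k)}$. The common blocks cancel in (E.4). It remains to compare $\mathbb E\Theta$ for the true block $b$ and for a Gaussian block. Write $\mathsf d=\mathsf d_{b-k}$.

By (E.5), the vectors $\tilde w_i=w_i-\mathcal A_{i,b-k}$ are generic whp, with bounds independent of $k$. Lemma D.1 thus applies to the pairs of fields $(\tilde w_i\cdot x_p,\ J_i\cdot x_p)$. By (E.5), (E.8) and the definition of $\mathsf d$, the covariances between pairs with $p\ne p'$ are $O(\mathsf d)+o(1)$.

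By (E.1), (E.5) and (E.8), also $\operatorname{tr}(G_i\Sigma_\tau)=O(\mathsf d)+o(1)$ for $\tau\ne0$. Lemma D.1(c) and (E.3) now give, in $L^4$ and for both blocks,
$$
g_p=\bar g_p+O(\mathsf d)+o(1),\qquad \bar g_p=\Gamma_{\operatorname{tr}(G_i\Sigma_0)}(\tilde w_i\cdot x_p,\,y_p).
$$
Substitute $\bar g$ into $\Theta$. By Lemma D.1(c), the quadratic forms can be replaced by their traces. There are three kinds of term.

- For $\mathbb E[\bar g_p\,v_p\cdot x_p]$, first average over the label noise, which is independent of $x_p$. Lemma D.1(b) shows that the two blocks agree up to $o(1)$.
- The diagonal terms involve $\mathbb E\bar g_p^2$ and $\operatorname{tr}(M_{pp}\Sigma_0)$. They agree up to $o(1)$ by Lemma D.1(a).
- For $p\ne p'$, the label average of $\bar g_p$ is an odd function of its two fields, with gradient of at most linear growth. It has mean zero in the Gaussian limit. Lemma D.1(a) and Gaussian interpolation of the cross covariances give $\mathbb E\bar g_p\bar g_{p'}=O(\mathsf d)+o(1)$. For the Gaussian block this expectation is zero.

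This proves (E.9). Choosing $v$ along the conditional drift of $w_i$ gives the same bound for the norm of that drift. Summing as in (E.6),
$$
\mathbb E\mathsf d_b\le\frac KN\sum_{b'<b}\mathbb E\mathsf d_{b'}+o(1).
$$
Gronwall's inequality gives $\max_b\mathbb E\mathsf d_b\to0$, since $\mathsf d_b$ does not depend on $k$. By (E.6) and (E.9), every observable has the same asymptotic value in the first and last hybrids.

### E.5. Removing the modifications

Removing the fields $\kappa\mathfrak h_i$ moves each minimiser by at most $2\kappa/\lambda$. So we may let $\kappa\to0$.

The conclusion holds simultaneously for all $l_0+L$ shifts of the periods. Each sample is discarded in $l_0$ of these shifts. Consider the forces of the full problems, for both spins and both models. For some shift, their sum of squares over the discarded samples is at most $KNl_0/L$, with $K$ independent of $L$.

For this shift, the gradient of each reduced cost at the full minimiser has norm at most $K\sqrt{l_0/L}$. The minimisers and all observables then change by at most $K\sqrt{l_0/L}$. Letting $L\to\infty$ proves Proposition 3. ∎

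## Appendix F. Curvature of the unpenalised cost

**Lemma F.1.** *Let $\alpha>1$. There are $\eta,\delta>0$ such that whp every unit vector $u$ satisfies $|u\cdot\sigma(t)|\ge\eta$ for at least $\delta T$ times. Consequently, if $\mathcal E''>0$, then on any fixed ball $\nabla^2E_0\succeq cI$ whp. Both statements also hold in the Gaussian model.*

*Proof.* We adapt the argument of [17]. By Proposition 2, we may work on the event $\|X\|\le K\sqrt N$, where $X$ is the matrix of spin patterns. Write $h(t)=J\sigma(t)$.

*Nearly sparse vectors.* For a fixed unit $u$,
$$
\sum_t\sum_ju_j^2h_j(t)^2\le\|JX\|^2\le KT .
$$
So for at least half of the times, $u\cdot\sigma(t+1)$ has conditional variance at least $c$. Its centred fourth moment is bounded. At such times the Paley–Zygmund inequality gives $|u\cdot\sigma(t+1)|\ge c$ with conditional probability at least $c$. By Azuma's inequality, this occurs at least $cT$ times, except with probability $e^{-cN}$.

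Because $\|X\|\le K\sqrt N$, the property persists with smaller constants when $u$ moves by $3r$, for a small constant $r$. For small $\epsilon$, a union bound over an $r$-net of $\epsilon N$-sparse unit vectors covers all unit vectors within distance $r$ of an $\epsilon N$-sparse vector.

*Remaining vectors.* Each remaining $u$ has at least $cN$ coordinates of size between $cN^{-1/2}$ and $KN^{-1/2}$. Since $|h(t)|^2\le9N$, at each time at least half of these coordinates have bounded fields. The Berry–Esseen theorem gives, for fixed $\eta$ and large $N$,
$$
P\big(|u\cdot\sigma(t+1)|\le2\eta\ \big|\ \text{past}\big)\le K\eta .
$$
Choose $\delta$ with $(1-2\delta)\alpha>1$. Take a $c\eta$-net within this set of vectors, with $c$ small in terms of $\delta$. If the claim fails for some $u$, then a net point has at least $(1-2\delta)T$ fields of size at most $2\eta$. The probability of this is at most
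$$
(K/\eta)^N\,2^T\,(K\eta)^{(1-2\delta)T-1},
$$
which tends to zero for small $\eta$. In the Gaussian model, this second argument applies to all unit vectors.

Finally, for $w$ in a fixed ball, at most $\delta T/2$ fields $w\cdot\sigma(t)$ exceed a suitable constant. At all other times $\mathcal E''$ is bounded below. This proves the bound on the Hessian. ∎
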